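\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\mathrm{wt}}
\newcommand{\orho}{\overline{\rho}}

\title{\LARGE\bf Coset Weight Distributions and the Covering Radius\\ of Capacity-Achieving Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

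\begin{document}
\maketitle

\begin{abstract}
We study arbitrary cosets of polar codes that are designed for a binary-input memoryless symmetric channel $W$ with capacity $0<I(W)<1$ and whose rate tends to $I(W)$. We prove that the lightest words of the worst coset are, up to $o(N)$, as light as those of a random coset. The relative covering radius converges, and its limit meets the sphere-covering bound if and only if $W$ is a binary symmetric channel. For every such $W$ the limit lies between $p^*/2$ and $p^*$, where $(1-2p^*)^2$ is the $\chi^2$-capacity of $W$. The number $p^*$ is also the exact relative radius from which every coset contains, to exponential order, its binomial share of light words. Finally, for each fixed rational $p\in(0,1/2)$ and a modified information set, we obtain explicit linear codes of covering radius at most $pN$ and rate $1-h(p)+O(N^{-1/5.714})$. A deterministic polynomial-time algorithm finds a codeword within distance $pN$ of any given word.
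\end{abstract}

\begin{IEEEkeywords}
Polar codes, coset weight distribution, covering radius, sphere-covering bound, successive cancellation.
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes~\cite{arikan} reach the capacity of every binary-input memoryless symmetric channel (B-MSC) under successive cancellation (SC) decoding. Korada and Urbanke~\cite{KU} showed that polar codes designed for a binary symmetric channel (BSC) also reach the rate-distortion bound of the uniform binary source. Both results concern a random word. They do not say how far the worst word lies from the code, that is, what the covering radius is.

This is a question about weights in cosets. Polyanskaya, Davletshin and Polyanskii~\cite{PDP} computed the weight distributions of the cosets that the SC decoder meets on the all-zero path, and asked for the minimal weight and its multiplicity on an arbitrary path. Yao, Fazeli and Vardy~\cite{YFV} answered with a polynomial-time recursion. The cosets in these papers prescribe an initial segment of the input bits. A coset of the polar code itself prescribes the frozen bits, which are interleaved with the information bits, so in general it is a union of exponentially many such sets. The literature on the weight structure of polar codes, surveyed in~\cite{RD}, deals mainly with the code itself.

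By the sphere-covering bound, a code of length $N$ and covering radius $pN$, $p\le 1/2$, has rate at least $1-h(p)$, where $h$ is the binary entropy. Linear codes that approach this bound exist~\cite{CF}. The best explicit construction we know of, due to Potukuchi and Zhang~\cite{PZ}, guarantees a gap $\varepsilon$ at length $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$.

Let $W$ be a B-MSC with $0<I(W)<1$ and $\chi^2$-capacity $\eta(W)$, and put
\begin{equation}\label{pstar}
p^*(W):=\frac{1-\sqrt{\eta(W)}}{2}.
\end{equation}
Our first three results hold for all polar codes designed for $W$ whose rate tends to $I(W)$.
\begin{itemize}
\item For fixed $r\in[0,I(W))$, the weight needed to collect $2^{rN}$ words of a coset is the same, up to $o(N)$, in the worst coset and on average (Theorem~\ref{th:worst}).
\item Fix $\omega<1/2$ with $h(\omega)\ge 1-I(W)$. Every coset has at least $2^{N(h(\omega)-1+I(W))}$ words of weight at most $(\omega+o(1))N$ if and only if $\omega\ge p^*(W)$ (Theorem~\ref{th:binomial}).
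\item The relative covering radius has a limit in $[p^*(W)/2,\,p^*(W)]$. The limit meets the sphere-covering bound if and only if $W$ is a BSC (Theorem~\ref{th:radius}).
\end{itemize}
The other two results are algorithmic and assume a fixed rational $p\in(0,1/2)$. With a modified information set, length $O(\varepsilon^{-5.714})$ suffices for covering radius $pN$ at rate $1-h(p)+\varepsilon$, and both the construction and the search for a nearby codeword take deterministic polynomial time (Theorem~\ref{th:algorithm}). For $p\ge p^*(W)$, the search also works, with radius $pN+N^{0.99}$, in long unmodified polar codes whose Bhattacharyya threshold is $1-2^{-N^\beta}$ with $0.45\le\beta<1/2$ (Theorem~\ref{th:KU}).

The passage from the average to the worst case rests on an idea that Davenport~\cite{Dav} used for lattice coverings: take a direct sum of copies of a good quantizer and allow one shift common to all the copies. We observe that a polar code nearly contains a code of this form. We do not find the exact covering radius when $W$ is not a BSC, and we do not treat rates bounded away from the capacity of the design channel.

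\subsection{Outline}
Section~\ref{sec:def} fixes the notation and splits a polar code into inner and outer codes. Section~\ref{sec:worst} contains the results on the worst coset and the covering radius. The algorithm is given in Section~\ref{sec:alg}, and Section~\ref{sec:concl} lists open problems.

\section{Notations and Definitions}\label{sec:def}
Vectors are binary rows indexed from zero, $\bu_0^{i-1}$ is the prefix of $\bu$ of length $i$, and $\w(\cdot)$ is the Hamming weight. For integer $N$, we write $[0,N)$ for $\{0,\ldots,N-1\}$. Entropies, divergences and $\log$ are to base two, and $h^{-1}$ takes values in $[0,1/2]$. A \emph{Bernoulli$(p)$ vector} has independent entries, each equal to one with probability $p$.

For $N=2^n$, let $G_N:=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes n}$. This matrix is lower triangular and is its own inverse. Its first column and last row consist of ones. Its row $\g_i$ has weight $2^s$, where $s$ is the number of ones in the binary expansion of $i$.

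Every B-MSC $W$ is equivalent to a channel that draws a random $\theta\in[0,1]$, reveals it, and flips the input with probability $(1-\theta)/2$. We say that $W$ is a BSC if $\theta$ is constant. Put
$$
\varphi(t):=1-h\Big(\frac{1-\sqrt t}{2}\Big)=\frac1{\ln 2}\sum_{j\ge1}\frac{t^j}{2j(2j-1)},\qquad t\in[0,1].
$$
This function is strictly convex, and $t/2\le\varphi(t)\le t$. The capacity, the Bhattacharyya parameter and the $\chi^2$-capacity of $W$ are
$$
I(W):=\E\,\varphi(\theta^2),\qquad Z(W):=\E\sqrt{1-\theta^2},\qquad \eta(W):=\E\,\theta^2 .
$$
They satisfy the standard inequalities
\begin{equation}\label{params}
1-Z(W)\le I(W)\le\eta(W)\le 2(1-Z(W)).
\end{equation}
By Jensen's inequality,
\begin{equation}\label{jensen}
I(W)\ge 1-h(p^*(W)),\quad\text{with equality if and only if $W$ is a BSC.}
\end{equation}
Throughout the paper $0<I(W)<1$, so that $Z(W)$ and $\eta(W)$ lie in $(0,1)$.

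\subsection{Polar Coding}
Let $\bu$ be uniform and let $\y$ be the output of $N$ copies of $W$ with input $\bu G_N$. The synthetic channel $W_N^{(i)}$ has input $u_i$ and output $(\y,\bu_0^{i-1})$. It is obtained from $W$ by reading the $n$ binary digits of $i$, most significant first, and applying the transform $V\mapsto V^-$ at each zero and $V\mapsto V^+$ at each one. We have~\cite{arikan}
$$
I(V^-)+I(V^+)=2I(V),\quad Z(V^+)=Z(V)^2,\quad Z(V)\le Z(V^-)\le 2Z(V)-Z(V)^2 .
$$
Hence, if $\zeta$ of the $n$ digits of $i$ are zero, then
\begin{equation}\label{extreme}
Z(W_N^{(i)})\ge Z(W)^{N/2^{\zeta}},\qquad 1-Z(W_N^{(i)})\ge(1-Z(W))^{2^{\zeta}}.
\end{equation}
The minus transform multiplies two independent copies of $\theta$, so
\begin{equation}\label{first}
I(W_N^{(0)})\le\eta(W_N^{(0)})=\eta(W)^N .
\end{equation}

We use one quantitative result on polarization~\cite{MHU}, \cite{HMFVCG}. Let $\mu:=4.714$. For every B-MSC and every fixed $\nu>1$, only $O(N^{1-1/\mu})$ indices satisfy $N^{-\nu}\le Z(W_N^{(i)})\le 1-N^{-\nu}$. Since the capacities of the synthetic channels sum to $I(W)N$, it follows from~\eqref{params} that
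\begin{equation}\label{count}
\big|\{i:\ Z(W_N^{(i)})\le\tau\}\big|=I(W)N+O(N^{1-1/\mu})\quad\text{for all }\tau\in[N^{-\nu},1-N^{-\nu}].
\end{equation}

For $\A\subset[0,N)$, let $\C(\A)$ be the span of the rows $\g_i$, $i\in\A$. We call the codes $\C_n=\C(\A_n)$ a \emph{polar sequence for $W$} if $\A_n$ consists of $K_n$ indices with the smallest values of $Z(W_N^{(i)})$, ties being broken arbitrarily, and $K_n/N\to I(W)$.

\subsection{Weight Distribution of a Coset}
Let $\C$ be a linear code of length $N$ and dimension $K$, and let $0<Q\le 2^K$ be real. Denote by $d_Q(\y,\C)$ the least $w$ such that the coset $\y+\C$ has at least $Q$ words of weight at most $w$. As a function of $Q$, this is the inverse of the cumulative weight distribution of the coset. Changing one entry of $\y$ changes it by at most one. Define
$$
\rho_Q(\C):=\max_{\y}d_Q(\y,\C),\qquad \orho_Q(\C):=2^{-N}\sum_{\y}d_Q(\y,\C).
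$$
Thus $\rho_1(\C)$ is the covering radius, and $\orho_1(\C)$ is the mean distance from a random word to the code. The ball of radius $\rho_Q(\C)$ around zero contains at least $2^{N-K}Q$ words, which gives the sphere-covering bound
\begin{equation}\label{sphere}
\rho_Q(\C)\ge N\,h^{-1}\Big(1-\frac KN+\frac{\log Q}{N}\Big)\qquad\text{for }Q\ge1.
\end{equation}
Asymptotic equality in~\eqref{sphere} means that every coset has, to exponential order, as many light words as the binomial distribution predicts.

\subsection{Inner and Outer Codes}
Write $N=BM$ with $B=2^k$, so that $G_N=G_B\otimes G_M$. Split a word $\x$ into the $M$ \emph{blocks}
$$
\x^{(b)}:=(x_b,x_{M+b},\ldots,x_{(B-1)M+b}),\qquad b\in[0,M).
$$
For $a\in[0,B)$, let $R_a(\x)\in\{0,1\}^M$ be the vector whose $b$th entry is the $a$th entry of $\x^{(b)}G_B$. We call it the $a$th \emph{layer} of $\x$. The layers determine $\x$ and can be prescribed freely. Flipping the $b$th entry of layer $a$ adds the $a$th row of $G_B$ to block $b$. Layer $0$ lists the parities of the blocks.

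The $a$th \emph{outer code} $\D_a$ of $\C(\A)$ is spanned by the rows of $G_M$ whose indices $j$ satisfy $aM+j\in\A$. The Kronecker structure gives
\begin{equation}\label{layers}
\x\in\C(\A)\iff R_a(\x)\in\D_a\ \text{ for all }a\in[0,B),
\end{equation}
and $W_N^{(aM+j)}=(W_B^{(a)})_M^{(j)}$.

\begin{lemma}\label{lem:outer}
Take a polar sequence for $W$, fix $B$ and $a$, and let $n\to\infty$. Then $\dim\D_a/M\to I(W_B^{(a)})$, and $\D_a$ contains the all-one word for all large $n$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:outer}]
One of the sets $\A_n$ and $\{i: Z(W_N^{(i)})\le1/2\}$ contains the other, and by~\eqref{count} their sizes differ by $o(N)=o(M)$. The first claim follows by applying~\eqref{count} to the channel $W_B^{(a)}$.

Put $z:=Z(W_B^{(a)})$, which lies in $(0,1)$ by~\eqref{extreme}. The index $aM+M-1$ has Bhattacharyya parameter $z^M$. By~\eqref{extreme}, an index with $\zeta$ zero digits and parameter at most $z^M$ satisfies $2^\zeta\le B\log Z(W)/\log z$. So $\zeta$ is bounded, and there are $n^{O(1)}$ such indices. For large $n$ this is fewer than $K_n$, and they all belong to $\A_n$. In particular, $\D_a$ contains the last row of $G_M$.
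\end{proof}

\section{Weight Distribution of the Worst Coset}\label{sec:worst}
We first compare the worst coset with the average one. We then find when~\eqref{sphere} is asymptotically tight, and apply this to the covering radius.

\subsection{From the Average Coset to the Worst One}
\begin{theorem}\label{th:worst}
Let $W$ be a B-MSC with $0<I(W)<1$, and let $0\le r<I(W)$. There is a number $\rho(W,r)$ such that every polar sequence for $W$ satisfies
$$
\lim_{n\to\infty}\frac{\rho_{2^{rN}}(\C_n)}{N}=\lim_{n\to\infty}\frac{\orho_{2^{rN}}(\C_n)}{N}=\rho(W,r).
$$
\end{theorem}
The proof needs two lemmas. The first says that the average is insensitive to the removal of a few generators.

\begin{lemma}\label{lem:subcode}
If $\C'$ is a subcode of codimension $\Delta$ in a linear code $\C$ of length $N$, and $0<Q\le|\C|$, then $\orho_{Q/2^{\Delta}}(\C')\le\orho_Q(\C)+\sqrt{N\Delta}$.
\end{lemma}
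\begin{proof}[Proof of Lemma~\ref{lem:subcode}]
Put $f(\y):=d_{Q/2^\Delta}(\y,\C')$, and let $\bt$ run over $2^\Delta$ representatives of $\C/\C'$. By the pigeonhole principle, $\min_{\bt}f(\y+\bt)\le d_Q(\y,\C)$. For uniform $\y$, the bounded differences inequality~\cite{McD} gives $\E\exp(s(\E f-f(\y)))\le\exp(s^2N/8)$ for all $s>0$. We sum this over the shifts $\bt$ and use Jensen's inequality to get
$$
\E f-\E\min_{\bt}f(\y+\bt)\le\inf_{s>0}\Big(\frac{\Delta\ln2}{s}+\frac{sN}8\Big)\le\sqrt{N\Delta}.\qedhere
$$
\end{proof}

The second lemma is a version of Davenport's argument in which the direct sum need only be close to the code.

\begin{lemma}\label{lem:shift}
Suppose that every outer code of $\C(\A)$ contains the all-one word. Let $\B\subset[0,B)$, let $\C(\B)$ be the corresponding code of length $B$, and put $\Delta:=\sum_{a\in\B}(M-\dim\D_a)$. If $0<Q_b\le2^{|\B|}$ for $b\in[0,M)$ and $Q:=2^{-\Delta}\prod_bQ_b$, then
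$$
\rho_Q(\C(\A))\le\sum_{b=0}^{M-1}\orho_{Q_b}(\C(\B))+B\Delta .
$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Fix any $\y$. If $\bt$ is uniform in $\{0,1\}^B$, then so is each $\y^{(b)}+\bt$. Hence some $\bt$ satisfies
$$
\sum_b d_{Q_b}(\y^{(b)}+\bt,\C(\B))\le w:=\sum_b\orho_{Q_b}(\C(\B)).
$$
There are then at least $\prod_bQ_b$ words $\x$ within distance $w$ of $\y$ all of whose blocks lie in $\bt+\C(\B)$. For such a word and $a\notin\B$, the layer $R_a(\x)$ is constant, so it belongs to $\D_a$.

For each $a\in\B$, fix a set of $M-\dim\D_a$ check positions of $\D_a$. Changing $R_a(\x)$ in these positions only, we can move it into $\D_a$. By~\eqref{layers}, this turns $\x$ into a codeword. At most $\Delta$ entries of the layers are flipped, and each flip changes at most $B$ entries of $\x$. The flips occur in $\Delta$ fixed places, so at most $2^\Delta$ words lead to the same codeword. Thus at least $Q$ codewords lie within distance $w+B\Delta$ of $\y$.
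\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
Let $\C_n=\C(\A_n)$ and $\C'_n=\C(\A'_n)$ be two polar sequences for $W$. Since $\orho_Q\le\rho_Q$, the theorem follows from
\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac{\rho_{2^{rN}}(\C_n)}N\le\liminf_{k\to\infty}\frac{\orho_{2^{rB}}(\C'_k)}B,\qquad B=2^k.
\end{equation}
Indeed, equal sequences give the convergence, and exchanging the two sequences shows that the limit does not depend on the sequence.

Put
$$
\B:=\{a\in\A'_k:\ Z(W_B^{(a)})\le B^{-2}\},\qquad \Delta':=|\A'_k|-|\B|.
$$
One of the sets $\A'_k$ and $\{a:Z(W_B^{(a)})\le B^{-2}\}$ contains the other, so $\Delta'=o(B)$ by~\eqref{count}. Fix $\varepsilon\in(0,1)$. Since $r<I(W)$, every large $k$ satisfies
\begin{equation}\label{largek}
\varepsilon(|\A'_k|-rB)\ge\Delta'+1.
\end{equation}
Fix such a $k$ and let $n\to\infty$. By Lemma~\ref{lem:outer}, the hypothesis of Lemma~\ref{lem:shift} holds for $\C_n$ when $n$ is large. Moreover, by~\eqref{params},
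$$
\frac\Delta M\to\sum_{a\in\B}\big(1-I(W_B^{(a)})\big)\le\frac1B<1.
$$
Apply Lemma~\ref{lem:shift} with $Q_b=2^{|\B|}$ for $\lceil\varepsilon M\rceil$ of the blocks and $Q_b=2^{rB-\Delta'}$ for the others. For large $n$, inequality~\eqref{largek} gives
$$
\log Q=M(rB-\Delta')+\lceil\varepsilon M\rceil(|\A'_k|-rB)-\Delta\ge rN .
$$
For a block of the first kind we bound $\orho_{Q_b}(\C(\B))$ by $B$. For the others we apply Lemma~\ref{lem:subcode} to $\C(\B)\subset\C'_k$. This yields
$$
\limsup_{n\to\infty}\frac{\rho_{2^{rN}}(\C_n)}N\le\frac{\orho_{2^{rB}}(\C'_k)}B+\sqrt{\frac{\Delta'}B}+\varepsilon+\frac1B .
$$
Letting $k\to\infty$ and then $\varepsilon\to0$ proves~\eqref{goal}.
\end{proof}

\subsection{Range of Binomial Behavior}
\begin{theorem}\label{th:binomial}
Let $W$ be a B-MSC with $0<I(W)<1$, let $0\le r<I(W)$, and put $\omega:=h^{-1}(1-I(W)+r)$. Then $\rho(W,r)=\omega$ if $\omega\ge p^*(W)$, and $\rho(W,r)>\omega$ if $\omega<p^*(W)$.
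\end{theorem}
Let $\e$ be a Bernoulli$(p)$ vector of length $N$, and let $\bu=\e G_N$. Define the \emph{bias} of the $i$th bit by
$$
\xi_i:=\E\big[(-1)^{u_i}\,\big|\,\bu_0^{i-1}\big].
$$
The next lemma expresses the known fact that the BSC is the least informative B-MSC of a given $\chi^2$-capacity~\cite{RP}; see also~\cite{AB}. We include the short proof.

\begin{lemma}\label{lem:compare}
If $p^*(W)\le p\le1/2$, then $\E\,\xi_i^2\le\eta(W_N^{(i)})\le2(1-Z(W_N^{(i)}))$ for all $i$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The second inequality is~\eqref{params}. For the first, send $\x=\bv G_N$ with uniform $\bv$ over $N$ independent BSCs with crossover probabilities $(1-\sqrt{t_j})/2$. Put $\sigma:=(-1)^{v_i}$ and
$$
F(t_0,\ldots,t_{N-1}):=\E\big[\E[\sigma\mid\y,\bv_0^{i-1}]^2\big].
$$
Fix $j$, and condition on $\bv_0^{i-1}$ and on all outputs except $y_j$. Let $m$ be the conditional mean of $(-1)^{x_j}$, and let $c$ be its conditional covariance with $\sigma$. Since $y_j$ takes two values, conditioning on it is a linear regression. It increases the mean square of the conditional mean of $\sigma$ by $c^2t_j/(1-m^2t_j)$, or by zero if $m^2=1$. Hence $F$ is nondecreasing and convex in each $t_j$.

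With independent copies $\theta_j$ of $\theta$, Jensen's inequality in each coordinate now gives
$$
\eta(W_N^{(i)})=\E F(\theta_0^2,\ldots,\theta_{N-1}^2)\ge F(\eta(W),\ldots,\eta(W))\ge F((1-2p)^2,\ldots,(1-2p)^2).
$$
In the last expression, $\y G_N=\bv+\bu$ is independent of $\bu$. That expression therefore equals $\E\,\xi_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:binomial}]
Note that $0<\omega<1/2$, and put $Q:=\lceil2^{rN}\rceil$. By~\eqref{sphere}, $\rho(W,r)\ge\omega$.

First suppose that $\omega\ge p^*(W)$, and take any $p\in(\omega,1/2)$. By~\eqref{count} and Theorem~\ref{th:worst}, we may work with the frozen sets $\F:=\{i:Z(W_N^{(i)})>1-N^{-2}\}$ and bound the average coset. Let $\e$ be a Bernoulli$(p)$ vector. Its coset is labeled by the bits $u_i$, $i\in\F$. By the chain rule and Lemma~\ref{lem:compare}, the divergence of this label from the uniform distribution is at most
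$$
\sum_{i\in\F}\big(1-H(u_i\mid\bu_0^{i-1})\big)=\sum_{i\in\F}\E\,\varphi(\xi_i^2)\le\frac2N .
$$
So the label is uniform up to $o(1)$ in total variation, and $\orho_Q(\C_n)\le\E\,d_Q(\e,\C_n)+o(N)$.

Each coset has fewer than $Q$ words $\x$ with $\w(\x)<d_Q(\x,\C_n)$. In total there are at most $2^{N(h(\omega)+o(1))}$ such words. Since $h(\omega)<h(p)$, the vector $\e$ is one of them with probability $o(1)$. Hence $\E\,d_Q(\e,\C_n)\le pN+o(N)$, and $\rho(W,r)\le p$. Letting $p$ decrease to $\omega$ gives $\rho(W,r)=\omega$.

Conversely, suppose that $\rho(W,r)=\omega$. Choose $\y$ uniformly, and then choose $\e$ uniformly from a fixed set of $Q$ lightest words of the coset $\y+\C_n$. Then
$$
H(\e)=N-K_n+\log Q=Nh(\omega)+o(N),\qquad \E\,\w(\e)\le\omega N+o(N).
$$
The divergence of $\e$ from a Bernoulli$(\omega)$ vector equals
$$
-H(\e)+\E\,\w(\e)\log\frac{1-\omega}{\omega}+N\log\frac1{1-\omega},
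$$
so it is $o(N)$.

Fix $B$. Layer $0$ of a Bernoulli$(\omega)$ vector is a Bernoulli$(\omega_B)$ vector, where $1-2\omega_B=(1-2\omega)^B$. By data processing, $R_0(\e)$ has divergence $o(M)$ from the latter. Let $\overline\omega:=\E\,\w(R_0(\e))/M$. This divergence is at least $M$ times the binary divergence of $\overline\omega$ from $\omega_B$, so $\overline\omega\to\omega_B$.

On the other hand, $R_0(\e)\in R_0(\y)+\D_0$ by~\eqref{layers}, and $R_0(\y)$ is uniform. Therefore
$$
M-\dim\D_0\le H(R_0(\e))\le Mh(\overline\omega).
$$
Passing to the limit with Lemma~\ref{lem:outer} and using~\eqref{first}, we obtain
$$
\eta(W)^B\ge I(W_B^{(0)})\ge1-h(\omega_B)\ge\tfrac12(1-2\omega)^{2B}.
$$
This holds for every power of two $B$. Hence $\eta(W)\ge(1-2\omega)^2$, that is, $\omega\ge p^*(W)$.
\end{proof}

\subsection{Covering Radius}
By Theorem~\ref{th:worst}, the relative covering radius of every polar sequence for $W$ tends to $\rho(W):=\rho(W,0)$.

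\begin{theorem}\label{th:radius}
Let $W$ be a B-MSC with $0<I(W)<1$. Then the following two statements hold:
\begin{enumerate}
\item $\rho(W)=h^{-1}(1-I(W))$ if and only if $W$ is a BSC.
\item $p^*(W)/2\le\rho(W)\le p^*(W)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:radius}]
The first statement follows from~\eqref{jensen} and Theorem~\ref{th:binomial} with $r=0$. For the upper bound in the second, put $r:=h(p^*(W))-1+I(W)$. This number lies in $[0,I(W))$ by~\eqref{jensen}, and Theorem~\ref{th:binomial} gives $\rho(W)\le\rho(W,r)=p^*(W)$.

We turn to the lower bound. For any fixed $B$, the map $R_0$ is linear and onto, does not increase weights, and sends $\C_n$ into $\D_0$. Hence $\rho_1(\C_n)\ge\rho_1(\D_0)$. Put $\kappa:=-\ln\eta(W)>0$. By~\eqref{sphere}, Lemma~\ref{lem:outer} and~\eqref{first},
\begin{equation}\label{lower}
\rho(W)\ge\frac1B\,h^{-1}\big(1-e^{-\kappa B}\big).
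\end{equation}
For $x\in[1,2]$ we have
$$
h(x/8)\le0.322+x/4\le1-e^{-x}.
$$
The first inequality comes from the tangent to $h$ at $0.2$. The second holds at both endpoints, and so on the whole interval by concavity.

If $\kappa\le2$, choose a power of two $B\ge1$ with $\kappa B\in[1,2]$. Then~\eqref{lower} gives $\rho(W)\ge\kappa/8$, whereas $p^*(W)=(1-e^{-\kappa/2})/2\le\kappa/4$. If $\kappa>2$, take $B=1$ to get $\rho(W)\ge1/4\ge p^*(W)/2$.
\end{proof}

\begin{exmp}
At rate $1/2$, polar codes designed for the BSC have $\rho(W)=h^{-1}(1/2)\approx0.110$. For the erasure channel $\eta(W)=I(W)$, so the codes designed for it at the same rate have $0.110<\rho(W)<0.147$. At high rates the loss is unbounded. If the erasure probability $\epsilon$ tends to zero, then $\rho(W)\ge\epsilon/8$, while the sphere-covering bound is asymptotic to $\epsilon/\log(1/\epsilon)$.
\end{exmp}

\section{Finding a Light Word in an Arbitrary Coset}\label{sec:alg}
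A gap that is polynomially small in $N$ requires blocks of polynomial length, and then the $2^B$ shifts in Lemma~\ref{lem:shift} are too many to try. We instead choose the shift bit by bit, by the method of conditional expectations. In this section $p\in(0,1/2)$ is a fixed rational number, and implied constants may depend on it.

\subsection{Algorithm for a Modified Information Set}
\begin{theorem}\label{th:algorithm}
Fix a rational $p\in(0,1/2)$. Let $B\ge16$ and $M$ be powers of two, and let $N=BM$. One can compute, deterministically in time $B^{O(1)}$, a set $\B\subset[0,B)$ for which
$$
\A^*:=\{aM+j:\ a\in[0,B),\ j\in[0,M),\ \text{and }a\in\B\text{ or }j=M-1\}
$$
has the following two properties:
\begin{enumerate}
\item The rate of $\C(\A^*)$ is at most $1-h(p)+O(B^{-1/\mu})+1/M$.
\item For every $\y$, Algorithm~\ref{alg} finds $\x\in\C(\A^*)$ with $\w(\x+\y)\le(p+2B^{-2})N$ in time $B^{O(1)}N\log N$.
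\end{enumerate}
In particular, for $B=\Theta(N^{\mu/(\mu+1)})$ and large $N$, the rate is $1-h(p)+O(N^{-1/5.714})$ and the algorithm always finds a codeword within distance $pN$.
\end{theorem}

We begin with the tool that computes the conditional expectations. For a word $\e$ of length $2^\ell$, let $\e'$ and $\e''$ be its subwords at the even and at the odd positions. Let $\bu$, $\bu'$, $\bu''$ be the products of $\e$, $\e'$, $\e''$ with the matrices $G$ of the corresponding sizes. Then
\begin{equation}\label{evenodd}
u_{2j}=u'_j+u''_j,\qquad u_{2j+1}=u''_j .
\end{equation}
Call a function $T_k$ on $\{0,1\}^B$ \emph{recursive} if it is obtained from a function $T_0$ of one bit by rules $T_\ell(\e)=f_\ell(T_{\ell-1}(\e'),T_{\ell-1}(\e''))$, $1\le\ell\le k$. We require that each $T_\ell$ take values in a known set of size $B^{O(1)}$ and that each $f_\ell$ be computable in time $B^{O(1)}$. The weight is recursive, and so is a pair of recursive functions. For the weight, the next lemma is the recursion of~\cite{YFV}.

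\begin{lemma}\label{lem:recursion}
Let $T_k$ be recursive, $a\in[0,B)$, $\bv\in\{0,1\}^a$ and $s\in\{0,1\}$. The numbers $S_k(\bv,s;\tau)$ of words $\e$ with $\bu_0^a=(\bv,s)$ and $T_k(\e)=\tau$ can be computed, for all $\tau$, in time $B^{O(1)}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
Put $v'_j:=v_{2j}+v_{2j+1}$ and $v''_j:=v_{2j+1}$ for $j<\lfloor a/2\rfloor$. By~\eqref{evenodd},
$$
S_k(\bv,s;\tau)=\sum S_{k-1}(\bv',s';\tau')\,S_{k-1}(\bv'',s'';\tau'').
$$
The sum is over all $\tau',\tau''$ with $f_k(\tau',\tau'')=\tau$ and over bits $s',s''$. These bits satisfy $s'+s''=s$ if $a$ is even, and $s'+s''=v_{a-1}$, $s''=s$ if $a$ is odd. Thus the table for $\bv$, over all $s$ and $\tau$, is obtained from two tables of the previous level. In all there are $2B-1$ tables, each with $B^{O(1)}$ integer entries not exceeding $2^B$.
\end{proof}

From now on $\e$ is a Bernoulli$(p)$ vector of length $B$, $\bu=\e G_B$, and $\xi_a$ is the bias of $u_a$. Let $\lambda_a(\e)$ be the natural logarithm of the odds, given $\bu_0^{a-1}$, in favor of the value that $u_a$ actually takes. Then $|\xi_a|=|\tanh(\lambda_a/2)|$. At length one, $\lambda_0=(-1)^{e_0}\ln((1-p)/p)$. By~\eqref{evenodd} and the independence of $\e'$ and $\e''$,
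$$
\tanh\frac{\lambda_{2j}(\e)}2=\tanh\frac{\lambda_j(\e')}2\tanh\frac{\lambda_j(\e'')}2,\qquad
\lambda_{2j+1}(\e)=\lambda_j(\e')+\lambda_j(\e'').
$$
Both rules are $1$-Lipschitz in each of the arguments $\lambda_j(\e')$ and $\lambda_j(\e'')$, and all the values are $O(B)$.

Run this recursion, replacing each of its $2B-1$ values, by a fixed polynomial-time rule, with a multiple of $B^{-5}$ at distance at most $B^{-5}$. The result is a recursive function $\tilde\lambda_a$ with $|\tilde\lambda_a-\lambda_a|\le2B^{-4}$. Put $\gamma_a:=\min\{1,|\tilde\lambda_a|+2B^{-4}\}$. Since $\frac13\min\{1,x\}\le\tanh(x/2)\le\min\{1,x\}$ for $x\ge0$,
\begin{equation}\label{gamma}
|\xi_a|\le\gamma_a\le3|\xi_a|+4B^{-4}.
\end{equation}
Define
$$
\B:=\{a:\ \E\,\gamma_a>B^{-3}\}.
$$
For a prefix $\bv$ of length $a\le B$, define
$$
\Psi(\bv):=\E\Big[\w(\e)+B\sum_{j\notin\B,\ j\ge a}\gamma_j\ \Big|\ \bu_0^{a-1}=\bv\Big],\qquad\Phi(\bv):=\min\{B,\Psi(\bv)\}.
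$$
Let $\widehat\Phi$ be $\Phi$ rounded up to a multiple of $B^{-2}$. The probability of a word depends only on its weight. So Lemma~\ref{lem:recursion}, applied to the pairs $(\w,\tilde\lambda_j)$, computes the set $\B$ and any value of $\widehat\Phi$ exactly in time $B^{O(1)}$.

\begin{lemma}\label{lem:potential}
Let $\bv\in\{0,1\}^a$ with $a<B$. Then $\min_s\Phi(\bv,s)\le\Phi(\bv)$. If $a\notin\B$, then also $\frac12(\Phi(\bv,0)+\Phi(\bv,1))\le\Phi(\bv)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Both left-hand sides are at most $B$, so it suffices to bound them by $\Psi(\bv)$. Given the prefix $\bv$, the bias $\xi_a$ is a constant. Put
$$
m:=\frac{1+\xi_a}2\,\Phi(\bv,0)+\frac{1-\xi_a}2\,\Phi(\bv,1).
$$
Conditioning on $u_a$ gives $\Psi(\bv)\ge m$, which proves the first claim. If $a\notin\B$, then $\Psi(\bv)$ also contains the term $j=a$, so $\Psi(\bv)\ge m+B|\xi_a|$ by~\eqref{gamma}. Since $0\le\Phi\le B$, the unweighted average differs from $m$ by at most $B|\xi_a|/2$.
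\end{proof}

\begin{algorithm}[t]
\caption{Finding a nearby codeword}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE a word $\y$ of length $N=BM$
\ENSURE a codeword $\x\in\C(\A^*)$
\STATE $\bv^{(b)}\gets$ the empty word, for all $b\in[0,M)$
\FOR{$a=0$ to $B-1$}
\IF{$a\in\B$}
\STATE for each $b$, choose a bit $s_b$ minimizing $\widehat\Phi(\bv^{(b)},s_b)$
\ELSE
\STATE let $(s_0,\ldots,s_{M-1})$ be $R_a(\y)$ or its complement, whichever minimizes $\sum_b\widehat\Phi(\bv^{(b)},s_b)$
\ENDIF
\STATE $\bv^{(b)}\gets(\bv^{(b)},s_b)$, for all $b$
\ENDFOR
\RETURN the word $\x$ with blocks $\x^{(b)}=\y^{(b)}+\bv^{(b)}G_B$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:algorithm}]
Let $W$ be any B-MSC with $p^*(W)\le p$. If $1-Z(W_B^{(a)})\le B^{-8}$, then Lemma~\ref{lem:compare} and~\eqref{gamma} give $\E\,\gamma_a\le(3\sqrt2+4)B^{-4}<B^{-3}$. Therefore
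\begin{equation}\label{inB}
1-Z(W_B^{(a)})>B^{-8}\qquad\text{for all }a\in\B.
\end{equation}
Take for $W$ the BSC with crossover probability $p$. Then~\eqref{count} with $\nu=8$ gives $|\B|/B\le1-h(p)+O(B^{-1/\mu})$. Since $|\A^*|\le M|\B|+B$, the first property follows.

For $a\notin\B$, layer $a$ of the output $\x$ is constant. So $\x\in\C(\A^*)$ by~\eqref{layers}. Now follow the sum $\sum_b\Phi(\bv^{(b)})$. By the definition of $\B$, it starts at a value not exceeding $M(pB+1/B)$. At each stage, one of the permitted choices does not increase it. For $a\in\B$, this is the first claim of Lemma~\ref{lem:potential}. For $a\notin\B$, it follows from the second claim, because every block receives opposite bits under the two choices.

Using $\widehat\Phi$ in place of $\Phi$ costs at most $MB^{-2}$ at each of the $B$ stages. At the end, $\Phi(\bv^{(b)})=\w(\bv^{(b)}G_B)$. Hence
$$
\w(\x+\y)\le M(pB+2/B)=(p+2B^{-2})N .
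$$
The algorithm evaluates $\widehat\Phi$ at $2N$ prefixes and adds numbers of $O(\log N)$ bits, which gives the running time.

Finally, let $B=\Theta(N^{\mu/(\mu+1)})$. Both error terms in the rate are $O(N^{-1/(\mu+1)})$. The term $2N/B^2$ tends to zero. As $p$ is a fixed rational number, an integer that is at most $pN+o(1)$ is eventually at most $pN$. The rate is then at least $1-h(p)$ by~\eqref{sphere}.
\end{proof}

\begin{rmrk}
The polynomial in the running time has a large degree. For any fixed $\varepsilon>0$, taking $B$ to be a small enough power of $N$ gives time $O(N^{1+\varepsilon})$. The gap to the sphere-covering bound is then $O(N^{-c})$ for some $c=c(\varepsilon)>0$.
\end{rmrk}

\subsection{Unmodified Information Sets}
In quantization one freezes only the almost useless synthetic channels~\cite{KU}. If the threshold is strict enough, the information set needs no modification. The codes in the next theorem have rate tending to $I(W)$~\cite{KU}.

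\begin{theorem}\label{th:KU}
Fix a B-MSC $W$ with $0<I(W)<1$, a rational $p\in[p^*(W),1/2)$, and $\beta\in[0.45,1/2)$. Let $\A:=\{i:Z(W_N^{(i)})\le1-2^{-N^\beta}\}$. For all large $N$ and every $\y$, a deterministic polynomial-time algorithm finds a word of $\C(\A)$ within distance $pN+N^{0.99}$ of $\y$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:KU}]
Take $M:=2^{\lfloor0.44n\rfloor}$, so that $0.56n\le k<0.56n+1$, and let $\x$ be the output of Algorithm~\ref{alg}. We examine its layers for large $N$.

If $a\in\B$, then~\eqref{inB} and~\eqref{extreme}, applied to $W_B^{(a)}$, give $1-Z(W_N^{(aM+j)})\ge B^{-8M}\ge2^{-N^\beta}$ for all $j$. So $\D_a$ is the whole space.

If $a\notin\B$ and at most $0.44n$ of the $k$ digits of $a$ are zero, then~\eqref{extreme} gives
$$
1-Z(W_N^{(aM+M-1)})\ge(1-Z(W))^{N^{0.44}}\ge2^{-N^\beta}.
$$
So $\D_a$ contains the constant word $R_a(\x)$.

Replace all the remaining layers by zero. By~\eqref{layers}, the resulting word belongs to $\C(\A)$. Each remaining index $a$ has fewer than $k-0.44n\le0.215k$ digits equal to one. The corresponding rows of $G_B$ therefore have total weight at most $2^{kh(0.215)}2^{0.215k}\le B^{0.97}$. Thus at most $NB^{-0.03}$ entries of $\x$ are changed. Since $B\ge N^{0.56}$, the distance to $\y$ is at most $pN+2NB^{-2}+NB^{-0.03}\le pN+N^{0.99}$.
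\end{proof}

\section{Conclusion}\label{sec:concl}
For polar codes whose rate tends to the capacity of the design channel, we showed that the lightest words of the worst coset behave like those of a random coset. The $\chi^2$-capacity of the design channel determines exactly where the binomial range begins, and it determines the limiting covering radius within a factor of two. Only the design for the BSC meets the sphere-covering bound.

Several questions remain. We have no formula for $\rho(W)$ when $W$ is not a BSC, not even for the erasure channel. Our argument needs outer codes of rate close to one, so it does not cover a fixed rate below $I(W)$. The exponent in Theorem~\ref{th:algorithm} is $\mu+1$ rather than $\mu$, because the common shift costs rate $1/M$, and we do not know whether polar codes must pay this price in the worst case. It would also be useful to have a version of Algorithm~\ref{alg} that keeps a polynomial gap and runs in time $O(N\log N)$.

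\end{document}
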